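# Derivative-Process Sensitivity under Perfect Input Dependence: The Exact Rate for Gaussian-Process Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative sensitivity $\nu_j=\mathbb E\{(\partial f/\partial x_j)^2\}$ of a Gaussian-process (GP) fit has been reported to separate a null input from an active one at correlation $0.99$. We ask what survives when one input is an exact, infinitely differentiable function of the other, and we find the exact exponent. Let $x_2=\phi(x_1)$, where $\phi$ has independent Gaussian Chebyshev coefficients of size $\exp(-bl^\gamma)$, $0<\gamma\le1$. For almost every such link, over a class of entire functions matched to the squared-exponential kernel, the smallest detectable sensitivity is $n^{-a(\gamma)+o(1)}$, where
$$a(\gamma)=1-\frac{2}{1+3^{-\gamma}+6^{-\gamma}+10^{-\gamma}+\cdots}$$
and the sum runs over the triangular numbers. The GP estimator attains this rate without knowing $\gamma$, and its posterior-variance correction has the same order. Perfect dependence costs nothing in the exponent when $\gamma\le1/2$, and it rules out every polynomial rate when $\gamma=1$. In between, the gradient along the data is learned at a polynomial rate, although $f$ cannot be learned at a polynomial rate on any disc.

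## 1 Introduction

A fitted GP supplies a closed-form estimate of
$$\nu_j=\mathbb E_{\mathbf x\sim P_X}\big[(\partial_jf(\mathbf x))^2\big],$$
and Cai (2026) builds a variable-selection rule on it. The theory there assumes that the inputs have a joint density. One experiment, however, raises the correlation between a null and an active input to $0.99$, and the rule keeps working. Cai attributes identification in that regime to extrapolation by the GP.

This suggests going to the limit. *If the inputs lie exactly on a curve, can the derivative process still tell which of them matters, and how much data does it need?* There are two reasons to expect that it cannot.

**1. No input ever moves alone.** When $x_2=\phi(x_1)$, the data reveal only $f(x_1,\phi(x_1))$. Adding $x_2-\phi(x_1)$ to $f$ changes both partial derivatives and no observation. Identification therefore requires $f$ to be smoother than $\phi$, as it is under the squared-exponential (SE) kernel.

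**2. Extrapolation is too slow.** Even then, polynomials of modest degree can be extremely small on a smooth curve. For $\gamma>1/2$ this prevents estimating $f$ on a neighbourhood of the curve at any polynomial rate.

**Contributions.** We determine how fast the sensitivities are learned despite these obstacles.

- **An exact exponent (§4.2).** A function of size $\epsilon$ on the curve has partial derivatives of size at most $\epsilon^{a(\gamma)+o(1)}$ there, and this is attained (Theorem 1).
- **Optimality of the GP (§4.3).** The minimax rate for $\sqrt{\nu_j}$ is $n^{-a(\gamma)/2+o(1)}$, and the posterior-corrected estimator achieves it (Theorem 2). Comparing that estimator with its own correction term selects inputs down to the detection boundary (Corollary 1).
- **Sensitivity without extrapolation (§4.4).** For $1/2<\gamma<1$, the sensitivities are learned polynomially fast while extrapolation is slower than every power of $n$ (Proposition 1).

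## 2 Related Work

**Regression on manifolds.** Prediction on a manifold adapts to its intrinsic dimension (Bickel and Li, 2007; Yang and Dunson, 2016), and the tangential gradient is estimable (Aswani et al., 2011). Our target includes the normal component. In additive models, exact dependence is known as concurvity (Buja et al., 1989).

**Spatial confounding.** A linear slope can be separated from a smooth confounder when the covariate varies on finer scales (Paciorek, 2010; Datta and Stein, 2025). That principle also operates here. Our slope, however, is an unknown function, and all higher derivatives in $x_2$ are nuisance functions. Together they produce the infinite series in $a(\gamma)$.

**Extrapolation from thin sets.** The SE posterior variance can vanish far from the data (Vazquez and Bect, 2010; Karvonen and Oates, 2026). For curves, the closest results concern *pluripolarity*. For a compact set, this means that normalized polynomials can be smaller on it than any exponential in their degree. Some smooth curves are not pluripolar (Diederich and Fornæss, 1982). Curves in $\mathbb C^2$ of Gevrey order below $2$, which corresponds to $\gamma>1/2$, are pluripolar (Coman et al., 2005; Eroshkin, 2007). These results give no rate for the normal derivative, and we know of no earlier work that determines its exponent.

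| Work | Target | Conclusion |
|---|---|---|
| Cai (2026) | $\nu_j$ | theory requires a joint density |
| Aswani et al. (2011) | tangential gradient | convergence rates |
| Datta and Stein (2025) | a constant slope | conditions for consistency |
| Coman et al. (2005); Eroshkin (2007) | polynomials off a curve | pluripolarity |
| This paper | $\nu_j$ on a curve | exact minimax exponent |

**Tools.** Reducing a rate to a modulus of continuity follows Donoho and Liu (1991). Counting weighted monomials in a determinant goes back to Bombieri and Pila (1989). The operators in Lemma 2 are the polarization operators of Haiman (1994), and degenerations to staircase diagrams are familiar in interpolation theory (Évain, 2007). The new step is to construct one monomial that is nearly extremal for all weights at once.

## 3 Method

**Setup.** We observe $y_i=f(\mathbf x_i)+\varepsilon_i$, with $\mathbf x_i\in\mathbb R^2$ i.i.d. from $P_X$ and independent $\mathcal N(0,\sigma_0^2)$ noise, $\sigma_0>0$. We fit a GP with noise variance $\sigma^2$ and kernel $\eta\exp\{-\frac12\sum_j(x_j-x_j')^2/\ell_j^2\}$. Let $\bar f$ be the posterior mean and $v_j(\mathbf x)$ the posterior variance of $\partial_jf(\mathbf x)$. Write $\|\cdot\|_n$ and $\|\cdot\|$ for the empirical and population $L^2$ norms.

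**Sensitivity estimator.** We use the estimator of Cai (2026), a diagonal entry of the posterior active-subspace matrix (Wycoff et al., 2021):
$$\widehat\nu_j=\|\partial_j\bar f\|_n^2+V_j,\qquad V_j=\frac1n\sum_{i=1}^nv_j(\mathbf x_i).$$

**Selection rule.** In the spirit of GP confidence bands (Srinivas et al., 2010), set
$$\widehat S=\{j:\widehat\nu_j>c_n(V_j+1/n)\},\qquad c_n=\exp\big(\log n/\sqrt{\log\log n}\big).\tag{1}$$

**Why identification is possible.** Heuristically, the highest frequencies of $f(x_1,\phi(x_1))$ are those of $\phi$, modulated by $\partial_2f$. This is the paralinearization principle of Bony (1981). A smoother link carries less energy at those frequencies, so the modulation is harder to read.

## 4 Theory: The Price of Perfect Dependence

Section 4.1 gives the assumptions and §4.2–4.4 give the results. All proofs are in Appendix A.

### 4.1 Setup and assumptions

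**Assumption 1.**

(A1) The input $x_1$ has a density bounded above and away from zero on $[-1,1]$, and $x_2=\phi(x_1)$.

(A2) The link is $\phi=\phi_0+\sum_{l\ge1}s_l\xi_lT_l$. Here $\phi_0$ is a polynomial, the $T_l$ are the Chebyshev polynomials, and the $\xi_l$ are i.i.d. $\mathcal N(0,1)$. The scales satisfy $s_l>0$ and $\log(1/s_l)\sim bl^\gamma$, with $b>0$ and $0<\gamma\le1$.

(A3) The hyperparameters $(\ell_1,\ell_2,\eta,\sigma)$ lie in a fixed compact subset of $(0,\infty)^4$. They may depend on the data in any way.

The link is drawn once and then held fixed. It is almost surely $C^\infty$, and it is analytic when $\gamma=1$. If $\phi_0(x)=x$ and the series is multiplied by a small constant, then with high probability each input is a smooth increasing function of the other. Let $M$ be the graph of $\phi$ and $\|\cdot\|_M$ the supremum norm on it.

The regression function belongs to
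$$\mathcal F(B)=\{f\text{ entire on }\mathbb C^2,\text{ real on }\mathbb R^2:\ |f(z)|\le Be^{B|z|^2}\}.$$
As $B$ varies, these classes contain the reproducing-kernel Hilbert space $\mathcal H$ of every SE kernel. They also contain polynomials and sinusoids, including those that ignore an input.

### 4.2 The exact exponent

With $\tau_k=k(k+1)/2$, define
$$A(\gamma)=\frac12\sum_{k\ge1}\tau_k^{-\gamma}\in[1,\infty],\qquad a=a(\gamma)=1-\frac1{A(\gamma)}.$$

| $\gamma$ | $\le0.5$ | $0.6$ | $0.7$ | $0.8$ | $0.9$ | $1$ |
|---|---|---|---|---|---|---|
| $a(\gamma)$ | $1$ | $0.74$ | $0.51$ | $0.31$ | $0.15$ | $0$ |

**Theorem 1 (From values to derivatives).** *Assume (A1)–(A2). For almost every link, every $B>0$ and $j=1,2$,*
$$\sup\{\|\partial_jh\|:\ h\in\mathcal F(B),\ \|h\|\le\epsilon\}=\epsilon^{a+o(1)}\qquad(\epsilon\to0).$$
*The same holds with either or both norms replaced by $\|\cdot\|_M$.*

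The exponent does not depend on $B$, $b$, $\phi_0$ or the amplitude of the random series.

### 4.3 Estimation and selection

**Theorem 2 (Minimax rate).** *Assume (A1)–(A3). For almost every link, every $B>0$ and $j=1,2$:*

*(i) (upper bound) for each $\delta>0$, with probability tending to one uniformly over $f\in\mathcal F(B)$,*
$$\big|\sqrt{\widehat\nu_j}-\sqrt{\nu_j}\big|\le n^{-a/2+\delta}\qquad\text{and}\qquad n^{-a-\delta}\le V_j\le n^{-a+\delta};$$

*(ii) (lower bound) there are $f_n\in\mathcal F(B)$ with $\nu_j(f_n)\ge n^{-a-o(1)}$ such that the total variation distance between the laws of the data under $f_n$ and under $f=0$ tends to zero.*

By (ii), no estimator or test improves on the exponent, even if it is given $\phi$ and $\sigma_0$.

**Corollary 1 (Selection at the detection boundary).** *In the setting of Theorem 2, fix $\delta>0$. With probability tending to one uniformly over $\mathcal F(B)$, rule (1) selects no input with $\nu_j=0$ and selects every input with $\nu_j\ge n^{-a+\delta}$.*

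The rule uses neither $\gamma$ nor $B$. The correction $V_j$ finds the right scale from the design.

### 4.4 Extrapolation, other kernels, and a conjecture

**Proposition 1 (Extrapolation is subpolynomial).** *Assume (A1)–(A2) with $\gamma>1/2$. For almost every link, every $B>0$ and every disc $U\subset\mathbb R^2$, there are $f_n\in\mathcal F(B)$, indistinguishable from $0$ as in Theorem 2(ii), with*
$$\sup_U|f_n|\ge\exp\{-C(\log n)^{1/(2\gamma)}\log\log n\}=n^{-o(1)}.$$

The disc may be centred on the curve. The proposition is a statistical form of the small polynomials in Eroshkin (2007), and we include it for contrast with Theorem 2.

**Remark 1 (The kernel matters).** A smooth, compactly supported function $h$ that equals $x_2-\phi(x_1)$ near $M$ belongs to every Matérn Hilbert space. The variational formula (11) below then shows that $V_2$ stays bounded away from zero under any differentiable Matérn kernel with fixed hyperparameters.

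For $D>2$ inputs on a curve, the counting in §4.5 suggests the following. We do not prove it. The main missing piece is an analogue of Lemma 2.

**Conjecture 1.** *If $x_2,\dots,x_D$ are given by independent links satisfying (A2), then Theorem 1 holds with $A(\gamma)=\frac{D-1}{D}\sum_{k\ge1}\binom{k+D-1}{D}^{-\gamma}$.*

### 4.5 Proof ideas

Suppose the values of $f$ on the curve are known to precision $e^{-\Lambda}$. We find the precision at which observing $\partial_2f$ as well starts to add information, measured by a Gaussian log-determinant.

*One break frequency.* Suppose first that the coefficients of the link decay like $e^{-\min(l,\theta)}$. After subtracting the frequencies below $\theta$ from $x_2$, the term with frequency $i$ and degree $k$ in $x_2$ has size $e^{-(i+k\theta)}$. The $N$th largest term has size about $e^{-L}$, where
$$\sum_{k\ge0}(L-k\theta)_+=N,\qquad\text{that is,}\qquad L=\frac12\sum_{k\ge1}\min(\theta,N/\tau_k).\tag{2}$$
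The triangular numbers appear because degree $k$ enters when $N=\theta\tau_k$. Differentiating in $x_2$ lowers the exponent from $L$ to $L-\theta$.

*Mixing over break frequencies.* A concave decay profile $p$ is a mixture of the profiles $\min(\cdot,\theta)$, and the worst-case log-determinant is convex in the mixing weights (Lemma 1). Averaging gives $\Lambda=\frac12\sum_kp(N/\tau_k)$ for values and $\Lambda-p(N)$ for derivatives. For $p(l)=bl^\gamma$, their ratio is $a(\gamma)$.

*The convexity bound is attained.* A sorting process on staircase diagrams gives one monomial, in the coefficients of the link, that is nearly optimal for every $\theta$ (Lemma 2). Anti-concentration then shows that a random link attains the bound (Lemma 3).

*From determinants to every point.* A determinant over the whole curve could miss one short bad arc. We therefore close each short arc into a loop and apply the same two bounds there.

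## 5 Discussion and Limitations

**Limitations.** The results concern two inputs, almost every link, and entire regression functions. Some restriction on the link is necessary, since a polynomial link leaves $\nu_2$ unidentified. Assumption (A3) excludes lengthscales that diverge with $n$. Rule (1) is conservative, and we make no claim about the bootstrap of Cai (2026) on these designs. We report no experiments, and the $o(1)$ terms may decay slowly. For $\gamma=1$ we show that the rate is slower than every power of $n$, but we do not determine it.

## 6 Conclusion

Under the SE kernel, perfect dependence need not destroy derivative sensitivity. Its cost is an explicit function of the smoothness of the dependence, and the GP estimator attains the best possible exponent.

## Appendix A: Proofs

### A.1 Comparing norms

Let $g$ range over a family of functions, on an interval or a circle, that is bounded in every $C^r$. Let $v$ be a fixed smooth function with $\int|v|^{-s}<\infty$ for all $0<s<1$. Then for every $\delta\in(0,1)$,
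$$\|g\|_{C^1}\le C_\delta\|vg\|_{L^1}^{1-\delta}.\tag{3}$$
For $v=1$ this is the Gagliardo–Nirenberg inequality. In general, apply that case to $g$ and to $vg$, and use $\int|g|\le\|vg\|_\infty^{s}\|g\|_\infty^{1-s}\int|v|^{-s}$.

We may take $v=\sin t$. Almost surely we may also take $v=\phi'$, by Fubini's theorem, because $\phi'(x)$ is Gaussian with variance at least $s_1^2$.

Inequality (3) applies to the restrictions to $M$ of $h\in\mathcal F(B)$ and of its partial derivatives. So the choice of norms in Theorem 1 is immaterial. Moreover, on $M$,
$$\partial_1h+\phi'\,\partial_2h=\frac{d}{dx_1}h(x_1,\phi(x_1))=O(\|h\|^{1-\delta}).$$
Hence the upper bound for $j=2$ implies the one for $j=1$. By (3) with $v=\phi'$, the same is true of the lower bound when $a<1$.

When $a=1$, the lower bound is given by $h=c\epsilon x_j$. When $a=0$, the upper bound is trivial. It remains to prove, for $j=2$, the lower bound when $\gamma>1/2$ and the upper bound when $\gamma<1$.

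### A.2 Information bounds on the circle

Fix integers $2\le\theta_0\le N/2$ and weights $w_\theta\ge0$, for $\theta=\theta_0,\dots,N$, with sum $\beta>0$. In this subsection, constants may depend on positive upper and lower bounds for $\beta$.

Let $L_\theta$ solve the first equation in (2). If $N/\tau_J\le\theta\le N/\tau_{J-1}$, both descriptions in (2) give $L_\theta=N/J+(J-1)\theta/2$, so they agree. Also $\theta\le L_\theta\le N$. Define
$$p(x)=\sum_\theta w_\theta\min(x,\theta),\qquad \Lambda=\sum_\theta w_\theta L_\theta=\frac12\sum_{k\ge1}p(N/\tau_k),$$
$$\Lambda^*=\Lambda-p(N),\qquad F=\sum_\theta w_\theta F_\theta,\qquad F_\theta=\sum_{k\ge0}(L_\theta-k\theta)_+^2.$$
Then $p(N)\le\Lambda\le\beta N$.

Given an increasing concave function vanishing at $0$, its *chord profile* interpolates it linearly at $0,\theta_0,\theta_0+1,\dots,N$ and is constant afterwards. The chord profile has the form $p$ above and lies below the function.

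Let $\mathcal G$ be the complex Hilbert space with orthonormal basis $e_{ik}=e^{-\beta|i|}z^iy^k$, for $i\in\mathbb Z$ and $k\ge0$. Its squared norm is within a factor $2$ of the sum of the mean squares over the two tori $|z|=e^{\pm\beta}$, $|y|=1$.

For a link $\psi(z)=\sum_{l\in\mathbb Z}c_lz^l$, define maps into $L^2$ of the unit circle by
$$\mathsf S_0g=g(z,\psi(z)),\qquad \mathsf S_1g=\partial_yg(z,\psi(z)),$$
and put
$$\mathcal I(\Lambda')=\tfrac12\log\det\big(I+e^{2\Lambda}\mathsf S_0^*\mathsf S_0+e^{2\Lambda'}\mathsf S_1^*\mathsf S_1\big).$$
By Cauchy–Binet, $e^{\mathcal I}$ is the Euclidean norm of the vector of all minors of $\mathsf S=(e^\Lambda\mathsf S_0;\,e^{\Lambda'}\mathsf S_1)$, whose rows we index by Fourier coefficients. Restricting to a subspace of $\mathcal G$ can only decrease $\mathcal I$.

**Lemma 1 (Upper bound for every link).** *If*
$$\sum_l|c_l|e^{p(|l|)}\le1/4,\tag{4}$$
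*then $\mathcal I(\Lambda^*)\le F+CN$.*

*Proof. Step 1 (convexity).* Hold $\beta$ fixed, write $c_l=u_le^{-p(|l|)}$, and let $\Psi(w)$ be the supremum of $\mathcal I(\Lambda^*)$ over $\|u\|_1\le1/4$. The quantities $p,\Lambda,\Lambda^*,F$ are linear in $w$.

Keep finitely many rows and columns, and take $w=(1-\zeta)w^0+\zeta w^1$ with $0\le\operatorname{Re}\zeta\le1$. The vector of minors is bounded and holomorphic in $\zeta$. The imaginary part of $\zeta$ changes only the phases of the $u_l$ and of the rows. By the three-lines theorem, the truncated $\Psi$ is convex. So is $\Psi$, being the supremum over truncations. It therefore suffices to treat a single atom $w_\theta=\beta$.

*Step 2 (one atom).* Split $\psi=\psi_0+\psi_1$ into frequencies $|l|\le\theta$ and $|l|>\theta$. Then $|\psi_0|\le1/4$ on the annulus $e^{-\beta}\le|z|\le e^\beta$, and $|\psi_1|\le e^{-\beta\theta}/4$ on the unit circle.

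The map $Ug=g(z,\psi_0(z)+y/2)$ is bounded on $\mathcal G$ by an absolute constant, because its second argument has modulus at most $3/4$. We have $\mathsf S=\widetilde{\mathsf S}U$, where
$$\widetilde{\mathsf S}g=\big(e^{\beta L_\theta}g(z,2\psi_1),\ 2e^{\beta(L_\theta-\theta)}\partial_yg(z,2\psi_1)\big),\qquad\|\widetilde{\mathsf S}e_{ik}\|\le3e^{\beta(L_\theta-|i|-k\theta)}.$$
Hadamard's inequality gives
$$\mathcal I(\Lambda^*)\le\tfrac12\log\det(I+C\widetilde{\mathsf S}^*\widetilde{\mathsf S})\le\tfrac12\sum_{i,k}\log\big(1+Ce^{2\beta(L_\theta-|i|-k\theta)}\big).$$
Each $k$ with $x=L_\theta-k\theta\ge0$ contributes at most $\beta x^2+C(x+1)$. The remaining $k$ contribute $O(1)$ in total. The sum is at most $\beta F_\theta+CN$. $\square$

A *diagram* is a sequence $\lambda=(\lambda_0,\lambda_1,\dots)$ of nonnegative integers with sum $N$. We identify it with the set of cells $\{(i,k):0\le i<\lambda_k\}$.

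Fix an integer $0\le m\le N/4$, and let $\psi=\sum_{t=\theta_0}^Nc_tz^t$ have indeterminate coefficients. Let $\Delta_\lambda\in\mathbb Z[c]$ be the determinant whose columns are the monomials $g=z^iy^k$ with $(i,k)\in\lambda$. Its rows are the first $N-m$ Taylor coefficients of $g(z,\psi)$ and the first $m$ of $\partial_yg(z,\psi)$. Order monomials in $c$ lexicographically, with larger $t$ first.

**Lemma 2 (One monomial for all weights).** *There is a diagram $\lambda\subset[0,3\theta_0\sqrt N]\times[0,3\sqrt N]$ such that $\Delta_\lambda\ne0$ and its leading monomial $\prod_tc_t^{n_t}$ satisfies*
$$\sum_tn_tp(t)+\beta\sum_{(i,k)\in\lambda}i\ \le\ N\Lambda-\frac F2-mp(N)+\frac{2m^2p(N)}N+CN^{3/2}.\tag{5}$$

*Proof. Step 1 (sliding cells).* Let $\mathsf e_{ik}$ be the functional that extracts the coefficient of $z^iy^k$. The transpose $E_t$ of $z^t\partial_y$ sends $\mathsf e_{ik}$ to $(k+1)\mathsf e_{i-t,k+1}$, or to $0$ if $i<t$. The $E_t$ commute and act as derivations on exterior powers.

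Write $\mathsf e_\lambda$ for the wedge product over the cells of $\lambda$, and let $\lambda^{\rm in}=(N-m,m,0,\dots)$. The substitution $y\mapsto y+\psi$ is the operator $\exp(\psi\partial_y)$. Hence $\pm\Delta_\lambda$ is the $\mathsf e_\lambda$-coordinate of
$$\exp\Big(\sum_tc_tE_t\Big)\mathsf e_{\lambda^{\rm in}}.\tag{6}$$

For fixed $t$, order the cells by their weight $i+tk$, and then by $k$. The operator $E_t$ moves a cell to the next position of the same weight, if that position is vacant. No signs arise in this ordering, so nothing cancels. The highest power of $E_t$ that does not kill $\mathsf e_\lambda$ therefore sends it to a nonzero multiple of a single wedge product, in which all cells have slid as far as possible.

Put $d_k=\lambda_k+tk$. The number of vacant positions of weight $x$ is $\#\{k:d_k\le x\}$, and after sliding these positions occupy the lowest rows. So the result is again a diagram, obtained by *sorting $(d_k)$ into nondecreasing order*.

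Apply this operation for $t=N,N-1,\dots,\theta_0$ in turn. Let $n_t$ be the number of moves at stage $t$, let $\lambda^t$ be the diagram after that stage, and put $\lambda=\lambda^{\theta_0}$. By construction, $\prod_tc_t^{n_t}$ is the leading monomial of (6), and its coefficient is a nonzero multiple of $\mathsf e_\lambda$.

*Step 2 (the rows stay together).* We claim that after each stage $t\le N-2m$ there is a $J$ such that
$$0\le d_{k+1}-d_k\le1\quad(k<J-1),\qquad \lambda^t_k=0\quad(k\ge J).\tag{7}$$
Nothing moves while $t\ge N-2m$. At $t=N-2m$ we have $d=(N-m,N-m,2t,\dots)$, so (7) holds with $J=2$.

Passing from $t$ to $t-1$ replaces $d_k$ by $d'_k=d_k-k$. The first $J$ terms then fill the integer interval $[d'_{J-1},d'_0]$. The later terms increase, starting from $d'_J\ge d'_{J-1}-1$. Enlarge $J$ to include those that are at most $d'_0$. The first $J$ terms still fill an integer interval, and sorting permutes only these terms. This proves (7).

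Since $t\ge2$, (7) gives $\lambda^t_k-\lambda^t_{k+1}\ge1$ for $k<J-1$. Thus $J(J-1)/2\le N$, and $J\le3\sqrt N$. Also $\lambda^t_k\le d_J=tJ$. This gives the stated bounds on $\lambda$.

*Step 3 (each diagram is nearly optimal).* Let $W_\theta$ denote the sum of $i+\theta k$ over the cells of a diagram. With $u_k=L_\theta-k\theta$,
$$W_\theta(\lambda^\theta)-NL_\theta+\tfrac12F_\theta\le\tfrac12\sum_k\big[(\lambda_k^\theta)^2-2u_k\lambda^\theta_k+(u_k)_+^2\big].\tag{8}$$
The $k$th bracket is at most $(d_k-L_\theta)^2$, where $d_k=\lambda^\theta_k+k\theta$.

Suppose $\theta\le N-2m$. Then $(d_0-k\theta)_+\le\lambda^\theta_k\le(d_{J-1}-k\theta)_+$ for all $k$. Summing over $k$ gives $d_0\le L_\theta\le d_{J-1}$. The brackets with $k\ge J$ vanish, and (7) bounds (8) by $J^3/2$.

Suppose $\theta>N-2m$. Then $\lambda^\theta=\lambda^{\rm in}$ and $L_\theta=(N+\theta)/2$, so (8) is at most $m^2$. These $\theta$ have total weight at most $2p(N)/N$, because $\sum_\theta\theta w_\theta=p(N)$.

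*Step 4 (summing).* A move at stage $t$ changes $W_\theta$ by $\theta-t$. Also $W_\theta(\lambda^{\rm in})=W_0(\lambda^{\rm in})+m\theta$. Therefore
$$\sum_tn_t\min(t,\theta)+W_0(\lambda)=W_\theta(\lambda^\theta)-m\theta.$$
Multiply by $w_\theta$, sum over $\theta$, and apply Step 3. $\square$

For this diagram $\lambda$, let $\mathcal G_0$ be the $2N$-dimensional span of the vectors $e_{\pm(i+1),k}$ with $(i,k)\in\lambda$. Let $\mathcal I_0\le\mathcal I$ be the information computed on $\mathcal G_0$.

**Lemma 3 (Lower bound for a random link).** *Let*
$$\psi=\psi^\circ+\sum_{t=\theta_0}^N\tilde s_t\xi_t(z^t+z^{-t}),$$
*where $\psi^\circ$ is any fixed continuous function and the $\xi_t$ are i.i.d. $\mathcal N(0,1)$. Suppose $\tilde s_t\ge c\,e^{-(1+3\delta)p(t)}$, with $c>0$ and $0<\delta\le1/3$. For every fixed $r>0$, with probability at least $1-CN^{-r}$, for all $\Lambda'$,*
$$\mathcal I_0(\Lambda')\ge F+2m(\Lambda'-\Lambda^*)-\frac{4m^2p(N)}N-6\delta N\Lambda-CN^{3/2}\log N.$$
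*When $m=0$ this includes $\Lambda'=-\infty$. The constant $C$ may depend on $c$ and $r$, but not on $\psi^\circ$.*

*Proof.* Consider the minor $Z$ on $\mathcal G_0$ formed by the Fourier coefficients $1\le|i|\le N-m$ of $\mathsf S_0$ and $1\le|i|\le m$ of $\mathsf S_1$. Then
$$\mathcal I_0(\Lambda')\ge2(N-m)\Lambda+2m\Lambda'+\log|Z|.\tag{9}$$
The minor is homogeneous in $\psi$ of degree $n_0=2\sum_tn_t=O(N^{3/2})$. Its part of degree $n_0$ in $\xi$ is therefore obtained by setting $\psi^\circ=0$.

Do so, and give $c_t=\tilde s_t\xi_t$ the grade $t$. Every monomial in the entry with row frequency $i$ and column frequency $i'$ has grade at least $|i|-|i'|$. Equality requires $i$, $i'$ and all the frequencies used to have the same sign. So the part of $Z$ of lowest possible grade is a block-diagonal determinant. It equals $\pm\Delta_\lambda(c)^2$ times the column factors $e^{-\beta|i'|}$.

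The leading coefficient of $\Delta_\lambda$ is a nonzero integer. Write $S$ for the left side of (5), so that $S\le N\Lambda+CN^{3/2}$. The coefficient of $\prod_t\xi_t^{2n_t}$ in $Z$ is real, with modulus at least
$$\exp\{-2(1+3\delta)S-CN^{3/2}\}.$$
This monomial has top degree. Expanding in Hermite polynomials shows that $\|\operatorname{Re}Z\|_{L^2}$ obeys the same lower bound.

The inequality of Carbery and Wright (2001) states that a nonzero real polynomial $Y$ of degree at most $n_0$ in independent standard Gaussians satisfies
$$\mathbb P\big(|Y|\le x^{n_0}\|Y\|_{L^2}\big)\le Cn_0x\qquad(x>0,\ n_0\ge1),$$
with $C$ absolute. Apply it to $\operatorname{Re}Z$ with $x=N^{-r-2}$. (If $n_0=0$, then $Z$ is deterministic and this is not needed.) Inserting the result and (5) into (9) proves the lemma. $\square$

### A.3 Proof of Theorem 1: lower bound

Let $\gamma>1/2$, so that $A=A(\gamma)<\infty$. Fix a rational $\mu\in(0,1/4)$ and put $\delta=\mu^2/(2A)$. Take $\theta_0=2$, and let $p$ be the chord profile of $(1-\delta)bx^\gamma$. By dominated convergence, $\Lambda/p(N)\to A$ as $N\to\infty$.

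*Step 1 (an information gap).* Put $\psi(z)=\varrho\,\phi((z+z^{-1})/2)$. Almost surely, some $\varrho\in\{1,1/2,1/3,\dots\}$ makes (4) hold for all $N$. Take
$$m=\lfloor\mu N\rfloor,\qquad\Lambda'=\Lambda^*+4\mu p(N).$$
By Borel–Cantelli, the bound of Lemma 3 holds almost surely for each of these countably many $\varrho$ and all large $N$. Since $\gamma>1/2$, we have $N^{3/2}\log N=o(Np(N))$. Lemma 1 gives $\mathcal I_0(-\infty)\le F+CN$. Hence
$$\mathcal I_0(\Lambda')-\mathcal I_0(-\infty)\ge(4\mu^2-6\delta A-o(1))Np(N)>N\log2.$$

As $\dim\mathcal G_0=2N$, the quadratic form $e^{2\Lambda'}\|\mathsf S_1g\|^2$ cannot be dominated by $\|g\|_{\mathcal G}^2+e^{2\Lambda}\|\mathsf S_0g\|^2$. So some $g\in\mathcal G_0$ satisfies
$$\|g\|_{\mathcal G}\le1,\qquad\|\mathsf S_0g\|\le e^{-\Lambda},\qquad\|\mathsf S_1g\|\ge e^{-\Lambda'}.$$

*Step 2 (back to the plane).* Define
$$g_1=g(z,y)+g(z^{-1},y),\qquad g_2=zg(z,y)+z^{-1}g(z^{-1},y).$$
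These are polynomials in $x_1=(z+z^{-1})/2$ and $x_2=y/\varrho$, with degree $O(\sqrt N)$ and coefficients at most $e^{O(\sqrt N)}$. After multiplication by $e^{-C\sqrt N\log N}=e^{-o(\Lambda)}$, their real and imaginary parts lie in $\mathcal F(B)$.

The link is invariant under $z\mapsto z^{-1}$, so $\|\mathsf S_0g_1\|$ and $\|\mathsf S_0g_2\|$ are at most $2e^{-\Lambda}$. Also $(z-z^{-1})g=g_2-z^{-1}g_1$. By (3) with $v=\sin t$, one of the four rescaled real polynomials $h$ satisfies
$$\|h\|_M\le e^{-\Lambda+o(\Lambda)},\qquad\|\partial_2h\|_M\ge e^{-\Lambda'-o(\Lambda)}.\tag{10}$$
Finally, $\limsup\Lambda'/\Lambda\le a+4\mu$, and consecutive values of $\Lambda$ have ratio tending to $1$. Let $\mu\to0$. $\square$

### A.4 Proof of Theorem 1: upper bound

Let $\gamma<1$. Fix small rationals $\alpha,\mu>0$, then a large integer $K$, and put $\delta=K^{-3/2}$. Constants $C_\alpha$ depend only on $\alpha$ and $\gamma$. For integers $q\to\infty$, set
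$$N=\big\lceil(Kbq^\gamma)^{1/(1-\gamma)}\big\rceil,\qquad R=b(qN)^\gamma\sim N/K,\qquad\theta_0=\lceil\alpha N\rceil.$$
Let $p$ be the chord profile of $(1-\delta)b(qx)^\gamma$. Then $\beta$ tends to a positive limit, $\beta\le C_\alpha/K$, and $(1-\delta)R=p(N)\le\Lambda\le C_\alpha R$. Moreover,
$$\frac{\Lambda}{p(N)}\to A_\alpha:=\frac12\sum_{k\ge1}\min\big(\tau_k^{-\gamma},\ \alpha^{\gamma-1}\tau_k^{-1}\big),$$
and $A_\alpha\uparrow A(\gamma)$ as $\alpha\downarrow0$.

We prove that almost surely, for every $B$, all large $q$ and all $h\in\mathcal F(B)$,
$$\|h\|_M\le e^{-\Lambda}\quad\Longrightarrow\quad\|\partial_2h\|_M\le e^{-\Lambda^*+\mu R}.\tag{$*$}$$
This suffices, because $\Lambda^*/\Lambda\to1-1/A_\alpha$, consecutive values of $\Lambda$ have ratio tending to $1$, and $\alpha,\mu$ are arbitrary.

*Step 1 (closing an arc into a loop).* Write $\varphi(t)=\phi(\cos t)=\sum_{\kappa\in\mathbb Z}\widehat\varphi_\kappa e^{\mathrm i\kappa t}$. Almost surely, $|\widehat\varphi_\kappa|\le e^{-(b+o(1))|\kappa|^\gamma}$.

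Split $\varphi=\varphi_0+\varphi_1$ into frequencies $|\kappa|<q\theta_0$ and $|\kappa|\ge q\theta_0$. In the first range, $\beta|\kappa|/q\le(1-\delta)b|\kappa|^\gamma$. Hence $\varphi_0(u/q)$ is bounded on the strip $|\operatorname{Im}u|\le\beta$, uniformly in $q$.

Let $\operatorname{Per}$ denote summation over all translates of $u$ by multiples of $2\pi$. Let $\chi$ be the indicator of $[-\pi,\pi]$ convolved with the $\mathcal N(0,1/\Lambda)$ density, so that $\operatorname{Per}\chi=1$. For each $u_0\in\frac12\mathbb Z\cap[0,2\pi q+1]$, define a link by
$$\psi(e^{\mathrm iu})=\operatorname{Per}\big[\chi(u-u_0)\,\varphi_1(u/q)\big].$$
For $|u-u_0|\le\pi/2$, it differs from $\varphi_1(u/q)$ by $O(e^{-\Lambda})$. With $\omega=\kappa/q-l$, its Fourier coefficients are
$$c_l=\sum_{|\kappa|\ge q\theta_0}\widehat\varphi_\kappa\,e^{\mathrm i\omega u_0}\,\frac{\sin\pi\omega}{\pi\omega}\,e^{-\omega^2/(2\Lambda)}.$$

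*Step 2 (derivatives add almost no information).* The profile $p$ is $\beta$-Lipschitz, so
$$\sum_l|c_l|e^{p(|l|)}\le C\sqrt\Lambda\,e^{\beta^2\Lambda/2}\sum_{|\kappa|\ge q\theta_0}|\widehat\varphi_\kappa|e^{(1-\delta)b|\kappa|^\gamma}\le\exp\big\{(C_\alpha K^{-2}-\alpha^\gamma K^{-3/2}+o(1))R\big\}.$$
For large $K$ this tends to zero. Thus (4) holds for all large $q$ and all $u_0$.

A frequency $\kappa=ql$ contributes $\widehat\varphi_{ql}$ to $c_l$ and nothing to any other coefficient. Condition on all the Gaussians except $\xi_{ql}$, $\theta_0\le l\le N$. Lemma 3 then applies with $\tilde s_l=s_{ql}/2$ and $m=0$.

There are $O(q)$ centres $u_0$, and $N$ grows like a power of $q$. Taking $r$ large and using Borel–Cantelli and Lemma 1, we get almost surely, for all large $q$ and all $u_0$,
$$\mathcal I(\Lambda^*)-\mathcal I(-\infty)\le6\delta N\Lambda+o(R^2)\le C_\alpha K^{-1/2}R^2.\tag{$**$}$$

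*Step 3 (moving a counterexample to the loop).* Suppose $h$ violates $(*)$. Put $G(t)=\partial_2h(\cos t,\varphi(t))$. Choose $u_*\in[0,2\pi q]$ with $|G(u_*/q)|>e^{-\Lambda^*+\mu R}$, and a centre with $|u_0-u_*|\le1/4$. With $\Gamma(u)=e^{-\Lambda(u-u_*)^2}$, define
$$g(e^{\mathrm iu},y)=\operatorname{Per}\big[\Gamma(u)\,h\big(\cos(u/q),\ \varphi_0(u/q)+y\big)\big].$$
This function is holomorphic and bounded by $Ce^{\beta^2\Lambda}$ for $|\operatorname{Im}u|\le\beta$ and $|y|\le1$. For real $u$ with $|u-u_0|\ge\pi/2$, we have $\Gamma(u)\le e^{-\Lambda}$. Step 1 therefore gives, uniformly on the circle,
$$\mathsf S_0g=O(e^{-\Lambda}),\qquad\mathsf S_1g=\operatorname{Per}[\Gamma(u)G(u/q)]+O(e^{-\Lambda}).$$

The norm $\sum_\kappa|\widehat G_\kappa|e^{b|\kappa|^\gamma/2}$ is submultiplicative, and it is finite for $\cos t$ and for $\varphi$. Expanding $\partial_2h$ in its power series shows that it is bounded for $G$, uniformly over $\mathcal F(B)$. So discarding the frequencies $|\kappa|>(2\Lambda/b)^{1/\gamma}$ changes $G$ by $O(e^{-\Lambda})$. The remaining frequencies satisfy $|\kappa|/q\le C_\alpha N$.

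The Fourier transform of $\Gamma$ decays like $e^{-\omega^2/(4\Lambda)}$, which is negligible for $|\omega|>3\Lambda$. Consequently
$$\mathsf S_1g=Y+O(e^{-\Lambda})$$
for a Laurent polynomial $Y$ of degree at most $C_\alpha N$. At $z_*=e^{\mathrm iu_*}$ we have $|Y(z_*)|\ge\frac12e^{-\Lambda^*+\mu R}$.

*Step 4 (one counterexample gives many).* Let $m_1=\lfloor K^{-1/4}R\rfloor$ and $\rho=K^{-2}$. Let $Q(z)\neq0$ be any polynomial of degree below $m_1$. Norms of $Q$ and $QY$ are taken on the unit circle.

On the circle $|z-z_*|=\rho$, the mean of $\log|Y|$ is at least $\log|Y(z_*)|$. For each root $\zeta$ of $Q$, the mean of $\log|z-\zeta|$ equals
$$\log\max(\rho,|z_*-\zeta|)\ge\log\{(\rho/3)(2+|z_*-\zeta|)\}.$$
So at some point of that circle, $|QY|\ge(\rho/3)^{m_1}\|Q\|_\infty|Y(z_*)|$. By the maximum principle for Laurent polynomials, $|QY|\le e^{C_\alpha N\rho}\|QY\|_\infty$ at the same point. Also $\|QY\|_\infty\le C_\alpha\sqrt N\|QY\|_2$.

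Choose $K$ so large that each of $m_1\log(3/\rho)$, $C_\alpha N\rho$, $\beta m_1$ and $\beta^2\Lambda$ is at most $\mu R/10$. Then, for large $q$,
$$e^{\Lambda^*}\|\mathsf S_1(Qg)\|\ge e^{0.8\mu R-o(R)}\|Q\|_2,\qquad \|Qg\|_{\mathcal G}+e^\Lambda\|\mathsf S_0(Qg)\|\le e^{0.2\mu R+o(R)}\|Q\|_2.$$
Thus the $m_1$-dimensional space of functions $g'=Qg$ satisfies
$$e^{2\Lambda^*}\|\mathsf S_1g'\|^2\ge e^{\mu R}\big(\|g'\|_{\mathcal G}^2+e^{2\Lambda}\|\mathsf S_0g'\|^2\big).$$
By the min–max principle,
$$\mathcal I(\Lambda^*)-\mathcal I(-\infty)\ge m_1\mu R/2\sim\mu K^{-1/4}R^2/2.$$
For $K$ large in terms of $\alpha$, $\mu$ and $\gamma$, this contradicts $(**)$. Hence $(*)$ holds. $\square$

### A.5 Proof of Theorem 2

*Step 1 (part (ii)).* Theorem 1 gives $f_n\in\mathcal F(B)$ with $\|f_n\|_M\le n^{-1/2}/\log n$ and $\|\partial_jf_n\|\ge n^{-a/2-o(1)}$. The Kullback–Leibler divergence between the two laws of the data is $n\|f_n\|^2/(2\sigma_0^2)\to0$. Apply Pinsker's inequality.

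*Step 2 (approximation).* By Steinwart et al. (2006), $\mathcal H$ consists of the functions
$$h=e^{-\sum_jx_j^2/(2\ell_j^2)}\sum_{\mathbf k}h_{\mathbf k}\mathbf x^{\mathbf k}\qquad\text{with}\qquad\|h\|_{\mathcal H}^2=\eta^{-1}\sum_{\mathbf k}h_{\mathbf k}^2\,\mathbf k!\,\boldsymbol\ell^{2\mathbf k}<\infty.$$
By Cauchy–Schwarz and (A3), its unit ball lies in a fixed class $\mathcal F(B_0)$.

Cauchy's estimates bound the Taylor coefficients of order $k$ of any $f\in\mathcal F(B)$ by $C^{k+1}k^{-k/2}$. Let $k_n=\lceil5\log n/\log\log n\rceil$, and truncate the series of $f$ and of $e^{\sum_jx_j^2/(2\ell_j^2)}f$ at degree $k_n$. For large $n$, this shows that $f$ is within $n^{-2}$, in $C^1$ on a fixed disc containing $M$, of each of the following:

- a polynomial of degree at most $k_n$;
- a function $\tilde f\in\mathcal H$ with $\|\tilde f\|_{\mathcal H}\le C^{k_n}=n^{o(1)}$.

*Step 3 (posterior variance).* Put $\|h\|_*^2=\|h\|_{\mathcal H}^2+n\|h\|_n^2/\sigma^2$. This is the Hilbert norm of the posterior covariance kernel, so
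$$v_j(\mathbf x)=\sup\{(\partial_jh(\mathbf x))^2:\|h\|_*\le1\}.\tag{11}$$

Let $g$ be the restriction to $M$ of a function in $\mathcal F(\max(B,B_0))$, or of one of its partial derivatives. Integration by parts against the empirical distribution function of $x_1$ gives, uniformly in $g$,
$$\big|\|g\|_n^2-\|g\|^2\big|\le O_P(n^{-1/2})\|g\|_{C^1}^2.$$
By (3), with probability tending to one, $\|g\|_n$ and $\|g\|$ are within a factor $2$ for all such $g$ with $\|g\|\ge1/n$.

On this event, $\|h\|_*\le1$ implies $\|h\|\le Cn^{-1/2}$. Theorem 1 then gives $\sup_Mv_j\le n^{-a+o(1)}$. Conversely, $\|\tilde f_n\|_*\le n^{o(1)}$, and inserting $\tilde f_n$ into (11) gives $V_j\ge n^{-a-o(1)}$.

*Step 4 (posterior mean).* Let $e=\bar f-\tilde f$. The normal equations for $\bar f$ give
$$\|e\|_*^2=-\langle\tilde f,e\rangle_{\mathcal H}+\sigma^{-2}\sum_i\{\varepsilon_i+f(\mathbf x_i)-\tilde f(\mathbf x_i)\}e(\mathbf x_i).$$
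Let $\Pi$ project $\mathbb R^n$ onto the values of polynomials of degree at most $k_n$. It depends only on the design, so $|\Pi\boldsymbol\varepsilon|=O_P(k_n)$.

By Step 2, $e$ is within $n^{-2}\|e\|_{\mathcal H}$ of such a polynomial. Hence
$$\Big|\sum_i\varepsilon_ie(\mathbf x_i)\Big|\le C\big(|\Pi\boldsymbol\varepsilon|+n^{-3/2}|\boldsymbol\varepsilon|\big)\|e\|_*.$$
So $\|e\|_*\le C^{k_n}$ with probability tending to one, simultaneously for all hyperparameters allowed by (A3). By (11),
$$\|\partial_j\bar f-\partial_jf\|_n\le C^{k_n}\sqrt{V_j}+n^{-2}.\tag{12}$$

Finally, $\mathbb E(\|\partial_jf\|_n-\sqrt{\nu_j})^2\le\|\partial_jf\|_M^2/n$. Together with (12), Step 3 and $a\le1$, this proves (i). $\square$

### A.6 Proof of Corollary 1

If $\nu_j=0$, then $\|\partial_jf\|_n=0$ almost surely. By (12), $\widehat\nu_j\le(2C^{2k_n}+1)V_j+2n^{-4}$. This is below the threshold in (1), because $C^{2k_n}=o(c_n)$.

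If $\nu_j\ge n^{-a+\delta}$, Theorem 2 gives $\widehat\nu_j\ge\nu_j/2$ with probability tending to one, while the threshold is $n^{-a+o(1)}$. $\square$

### A.7 Proof of Proposition 1

Since $a<1$, we may take $\mu$ in A.3 so small that $\Lambda'\le(1-2c)\Lambda$ for some $c>0$. The polynomial $h$ in (10) has degree at most $k=\lceil C\Lambda^{1/(2\gamma)}\rceil$, and its largest coefficient has modulus at least $e^{-\Lambda'-o(\Lambda)}$.

Divide by that coefficient to get a polynomial $P$ with $\|P\|_M\le e^{-c\Lambda}$. Chebyshev's growth inequality, applied in each variable on a square inside $U$, gives $\sup_U|P|\ge C^{-k}$.

Choose $N$ so that $\Lambda\sim c^{-1}\log n$, and put $f_n=k^{-Ck}P$ with $C$ large enough that $f_n\in\mathcal F(B)$. Then $n\|f_n\|^2\to0$ and $\sup_U|f_n|\ge k^{-C'k}$, which is the stated bound. $\square$
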